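# Sharp thresholds for an exponential gap between solving box-constrained nonlinear systems and minimizing their residual norm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Underdetermined nonlinear systems; Bound constraints; Derivative-free methods; Merit function; Oracle complexity

**Abstract.** A box-constrained system $F(x)=0$ with $m\le n$ equations can be solved from its residual vector, or by passing $\|F\|^2$ to a minimization method. For two classes of systems with Lipschitz Jacobian $J$ we find the threshold at which the second approach becomes exponentially more expensive. In both classes the initial Jacobian $J_0$ has full row rank and $\|J_0^+(J(x)-J_0)\|\le\delta<1$ in the box.

In the first class, the box contains the unit ball about the initial point and the first Newton step has length at most $h<1-\delta$. Then $n+O(\log(1/\epsilon))$ values of $F$ give accuracy $\epsilon$. If $(\delta+h)^2+\delta^2<1$, so do $O(n\log(1/\epsilon))$ values of $\|F\|$. If $(\delta+h)^2+\delta^2>1$, every randomized method that evaluates only $\|F\|^2$ and its derivatives, at points of the box, needs $e^{\Omega(n)}$ evaluations in the worst case. This holds once $m$, the admitted condition number and the admitted Lipschitz constant exceed values independent of $n$.

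The second class consists of square systems with initial condition number at most $\kappa$, whose solution may lie close to the bounds. Its threshold is $\delta^2(1+\kappa^2)=1$.

## 1. Introduction

We study the number of function evaluations needed to solve

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\}, \tag{1}$$

where $l_i<u_i$ for all $i$, $F:\Omega\to\mathbb R^m$ is continuously differentiable and $m\le n$. An initial point $x_0\in\Omega$ and a tolerance $\epsilon\in(0,1)$ are given, and we look for $x\in\Omega$ with $\|F(x)\|\le\epsilon$. Evaluations are exact and are allowed only in $\Omega$.

Problem (1) is the task of the restoration phase in many methods for nonlinear programming. A *residual method* evaluates the vector $F(x)$. A *merit method* treats (1) as the minimization problem

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12\|F(x)\|^2, \tag{2}$$

and learns about $F$ only through $f$. We let a merit method choose its points adaptively and at random, with unlimited computation. At each point it receives $f$ and all the derivatives of $f$ that exist. Its output counts as one of its points. The definition covers direct search, BOBYQA [15], Newton methods for (2) and black-box global optimizers. Broyden and Gauss–Newton methods use the residual vector and are not merit methods.

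Echebest, Schuverdt and Vignau [6] proposed a Broyden method for (1), on the premise that such systems can be solved more efficiently than by general bound-constrained minimization. In all their tests one finite-difference Jacobian was enough, and their method used fewer evaluations than BOBYQA. The same premise underlies the derivative-free least squares methods in [4,19]. Experiments cannot tell whether the advantage is inherent, or whether a better minimization method would remove it.

We know of no earlier result that decides this under the usual convergence hypotheses for Newton-like methods. The lack of affine invariance of $f$ is a classical theme [5]. Jarre [9] proved an exponential bound for a particular sum of squares, but it concerns descent methods and an exponentially ill-conditioned system. Nesterov's upper bounds for Gauss–Newton methods [12] were recently matched by Yudin and Gasnikov [18]. Their lower bounds are polynomial and come from a single equation, where the two kinds of information essentially coincide. Kerger [10] obtained a near-quadratic lower bound for convex minimization from exact values. On the positive side, (2) is tractable when $F$ is a well-conditioned change of variables onto a convex set [7], and regular maps send sufficiently small balls to convex sets [14].

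In this work we answer the question for two classes of problems. With $J_0=J(x_0)$, both satisfy:

- **(A1)** The $m$ singular values of $J_0$ lie in $[1,\kappa]$, and $J$ is $L$-Lipschitz on $\Omega$.
- **(A2)** $\|J_0^+(J(x)-J_0)\|\le\delta$ for all $x\in\Omega$, where $0<\delta<1$.

The class $\mathcal A(\delta,h,\kappa,L)$, defined for $0<h<1-\delta$, consists of the problems for which, in addition, $\Omega$ contains the unit ball about $x_0$ and $\|J_0^+F(x_0)\|\le h$. These are the hypotheses of Graves' theorem [8] and of the simplified Newton method, in affine covariant form. The class $\mathcal B(\delta,\kappa,L)$ consists of the square problems that have a solution $x^*\in\Omega$ with $\|x^*-x_0\|\le1$. It requires no distance from the bounds. The unit radius and the lower bound 1 in (A1) only fix the units of $x$ and $F$.

A residual method solves every problem of either class with $n+O(\log(1/\epsilon))$ evaluations. For merit methods we prove the following, with implied constants independent of $m$ and $n$.

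| Class | $O(n\log(1/\epsilon))$ values of $f$ suffice | $e^{\Omega(n)}$ evaluations are necessary |
|---|---|---|
| $\mathcal A$ | $(\delta+h)^2+\delta^2<1$ | $(\delta+h)^2+\delta^2>1$ |
| $\mathcal B$ | $\delta^2(1+\kappa^2)<1$ | $\delta^2(1+\kappa^2)>1$ |

The lower bounds hold for a fixed small $\epsilon$. They require $L$, and in class $\mathcal A$ also $\kappa$ and $m$, to exceed constants independent of $n$.

In particular, for $\delta>1/\sqrt2$ the gap occurs for every $h$, however short the Newton step is compared with the distance to the bounds. It is nevertheless an effect of the bounds, since (A2) implies that $\nabla f$ vanishes only at solutions.

The lower bounds hide a few directions by concentration of measure, a standard device in oracle complexity [3,11]. Flattening a function in a thin layer around a subspace is in the spirit of Vondrák's symmetry gap [16]. Here the flattening must be done on the vector $F$, with no loss in the constant of (A2). The new ingredients are a pointwise criterion for when this is possible, and systems that meet the criterion up to the thresholds.

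Section 2 gives the algorithms and the upper bounds. Section 3 proves the criterion, and Section 4 applies it to the two classes. Section 5 contains the conclusions.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
- $J(x)$ is the Jacobian of $F$, and $B^+$ is the pseudoinverse of a matrix $B$.
- $P_X$ is the projection onto a closed convex set $X$, and $N_X(x)$ is its normal cone at $x$.
- $S\preceq S'$ means that $S'-S$ is positive semidefinite.

## 2. Two derivative-free algorithms

Both algorithms use one-sided finite differences, with the sign of each increment chosen to stay in $\Omega$. For a map whose derivative is $L$-Lipschitz, an increment $\Delta$ gives an error of at most $\sqrt nL\Delta/2$. Any prescribed accuracy therefore costs $n$ additional evaluations.

The first algorithm solves the linearized system as in [6], but keeps the initial matrix and takes unit steps. Its analysis is classical (see [8,17]) and is included for comparison.

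**Algorithm 1. Residual method**

> Given $x_0\in\Omega$, $\epsilon\in(0,1)$ and $\omega>0$. Set $k\leftarrow0$.
>
> Step 1: Compute by finite differences a matrix $B_0$ with $\|B_0-J_0\|\le\omega$.
>
> Step 2: If $\|F(x_k)\|\le\epsilon$, stop.
>
> Step 3: Set $d_k=-B_0^+F(x_k)$, $x_{k+1}=P_\Omega(x_k+d_k)$, $k\leftarrow k+1$, and go to Step 2.

**Proposition 1.** *Take $\omega=(1-\delta-h)/4$ in class $\mathcal A$ and $\omega=(1-\delta)/4$ in class $\mathcal B$. Then Algorithm 1 stops after at most $n+2+\frac{2}{1-\delta}\ln\frac{2\kappa}{\epsilon}$ evaluations of $F$.*

**Proof.** We have $B_0=J_0(I+Z)$ with $Z=J_0^+(B_0-J_0)$ and $\|Z\|\le\omega$. Hence $B_0$ has full row rank and $\|B_0^+y\|\le\|J_0^+y\|/(1-\omega)$ for all $y$. By (A2),

$$\|B_0^+(J(x)-B_0)\|\le\vartheta:=\frac{\delta+\omega}{1-\omega}\le\frac{1+\delta}{2}\qquad(x\in\Omega).$$

Consider class $\mathcal A$. As long as the projection is inactive,

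$$d_{k+1}=-B_0^+\int_0^1\big(J(x_k+td_k)-B_0\big)d_k\,dt,$$

so $\|d_k\|\le\vartheta^kh/(1-\omega)$. These bounds sum to $h/(1-\delta-2\omega)<1$. By induction the projection is never active, and $\|F(x_k)\|=\|B_0d_k\|\le2\kappa\vartheta^k$.

In class $\mathcal B$ the iteration is a $\vartheta$-contraction of $\Omega$ that fixes $x^*$. Since $\|J\|\le2\kappa$, we again get $\|F(x_k)\|\le2\kappa\vartheta^k$. The count follows from $\vartheta\le e^{-(1-\delta)/2}$. □

We turn to merit methods. From $J=J_0+J_0J_0^+(J-J_0)$ we obtain

$$\|\nabla f(x)-v\|\le\delta\|v\|\quad\text{and}\quad\|v\|\ge\|F(x)\|,\qquad\text{where } v=J_0^TF(x). \tag{3}$$

Let $X=\{x\in\Omega:\|x-x_0\|\le1\}$. In both classes $\|F\|\le6\kappa$ at the points of $\Omega$ within distance 2 of $x_0$. On that set $\nabla f$ is therefore Lipschitz with constant $M=4\kappa^2+6\kappa L$.

**Algorithm 2. Merit method**

> Given $x_0\in\Omega$, $\epsilon\in(0,1)$ and $\mu\in(0,1]$. Set $\omega=\mu\epsilon/9$ and $k\leftarrow0$.
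>
> Step 1: If $f(x_k)\le\epsilon^2/2$, stop.
>
> Step 2: Compute by finite differences a vector $g_k$ with $\|g_k-\nabla f(x_k)\|\le\omega$.
>
> Step 3: Set $x_{k+1}=P_X(x_k-g_k/M)$, $k\leftarrow k+1$, and go to Step 1.

The next proposition is the standard descent argument, as in [1].

**Proposition 2.** *Suppose that*

$$\|\nabla f(x)+\nu\|\ge\mu\|F(x)\|\qquad\text{for all }x\in X,\ \nu\in N_X(x). \tag{4}$$

*Then Algorithm 2 stops after $O(nM\mu^{-2}\ln(2\kappa/\epsilon))$ evaluations of $f$.*

**Proof.** Let $d=x_{k+1}-x_k$. The projection gives $-g_k-Md\in N_X(x_{k+1})$, and in particular $g_k^Td\le-M\|d\|^2$. Thus

$$f(x_k)-f(x_{k+1})\ge\tfrac M2\|d\|^2-\omega\|d\|. \tag{5}$$

By (4), $\mu\|F(x_{k+1})\|\le2M\|d\|+\omega$. If $\|F(x_{k+1})\|>\epsilon$, it follows that $M\|d\|\ge\frac49\mu\|F(x_{k+1})\|\ge4\omega$. Then (5) gives

$$f(x_k)-f(x_{k+1})\ge\tfrac M4\|d\|^2\ge\frac{\mu^2}{11M}f(x_{k+1}).$$

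Finally, $f(x_0)\le2\kappa^2$ and each iteration costs $n+1$ evaluations. □

**Theorem 1.** *Condition (4), and hence the bound of Proposition 2, holds in the following cases.*

*(a) In class $\mathcal A$, if $(\delta+h)^2+\delta^2<1$, with $\mu=\sqrt{1-(\delta+h)^2}-\delta$.*

*(b) In class $\mathcal B$, if $\delta^2(1+\kappa^2)<1$, with $\mu=(1-\delta)\sin(2\beta-2\arcsin\delta)$, where $\beta=\arctan(1/\kappa)$.*

**Proof.** Fix $x\in X$ with $F(x)\ne0$. Let $v=J_0^TF(x)$ and $G=J_0^+F$.

(a) Here $X$ is the unit ball about $x_0$. At interior points (3) gives (4), because $\mu\le1-\delta$.

Suppose that $d=x-x_0$ has norm 1. By (A2), $\|G(x)-J_0^+J_0d\|\le h+\delta$. Moreover $v^TG(x)=\|F(x)\|^2\ge0$ and $v^TJ_0^+J_0d=v^Td$. Therefore $v^Td\ge-(\delta+h)\|v\|$. For $\nu=td$ with $t\ge0$ we get

$$\|v+\nu\|^2\ge\|v\|^2-2t(\delta+h)\|v\|+t^2\ge\big(1-(\delta+h)^2\big)\|v\|^2.$$

Now (4) follows from (3).

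(b) By (A2), the angle between $x-x^*$ and $G(x)$ is at most $\arcsin\delta$. By (3), so is the angle between $v$ and $\nabla f(x)$.

Let $W=J_0^TJ_0$, so that $v=WG(x)$. Since $(W-I)(\kappa^2I-W)\succeq0$, we have Kantorovich's inequality

$$(1+\kappa^2)\,v^TG(x)\ge\|v\|^2+\kappa^2\|G(x)\|^2\ge2\kappa\|v\|\,\|G(x)\|.$$

As $2\kappa/(1+\kappa^2)=\sin2\beta$, the angle between $G(x)$ and $v$ is at most $\pi/2-2\beta$.

The angle between $\nabla f(x)$ and $x-x^*$ is thus at most $\pi/2-2(\beta-\arcsin\delta)$. It is acute, because $\delta<(1+\kappa^2)^{-1/2}=\sin\beta$. Also $\nu^T(x-x^*)\ge0$, since $x^*\in X$, and $\|\nabla f(x)\|\ge(1-\delta)\|F(x)\|$ by (3). Hence

$$(\nabla f(x)+\nu)^T(x-x^*)\ge\mu\|F(x)\|\,\|x-x^*\|,$$

which implies (4). □

**Remark 1.** The bound of Proposition 2 also holds in class $\mathcal A$, with $\mu=1-\delta$, whenever $6\kappa h\le1-\delta$. Indeed, by (3) an unprojected step has $M\|d\|\ge\frac89\mu\|F(x_k)\|$. By (5) it reduces $\|F\|$ by at least $\frac29\mu\|d\|$. Such steps have total length at most $9\kappa h/(2\mu)\le3/4$, and each trial step is shorter than $h\le1/6$. So the projection is never active, and $f$ decreases at the rate found above. Thus there is no exponential gap when the bounds are sufficiently far away in terms of $\kappa$.

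## 3. Hiding the solutions from the merit function

Consider a family of $C^\infty$ problems with the same $m$, $n$, $\Omega$ and $x_0$. We call it *$(\epsilon_0,c)$-hard* if, for every merit method and every $T$, it has a member on which

$$\Pr\big(\text{one of the first }T\text{ points satisfies }\|F\|\le\epsilon_0\big)\le Te^{-cn}.$$

### 3.1. An illustrative example

Without hypotheses on $F$, a gap is easy to produce. Let $x=(s,z)\in[0,1]\times[-1,1]^{n-1}$ and $w=a^Tz/(n-1)$, where $a$ is a random vector of signs. Define

$$F_1=\sqrt{4(1+s)^2-(w-\tfrac12)^2}-192\max\{0,w-\tfrac14\}^3,\qquad F_2=w-\tfrac12.$$

Finite differences of $F_2$ reveal $a$, and $(\frac12,\frac a2)$ is a solution. However, $f=2(1+s)^2$ wherever $w<\frac14$. By Hoeffding's inequality, a point chosen independently of $a$ lies outside this region with probability at most $e^{-(n-1)/32}$.

In this region a change of $w$ rotates the residual and preserves its length. We now determine when such a rotation is compatible with (A2).

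### 3.2. Blind systems

Write the points of $\mathbb R^{a+b}$ as $y=(s,w)$, with $s\in\mathbb R^a$ and $w\in\mathbb R^b$. Let $K\subset\mathbb R^a$ be a compact box containing 0. Consider a square system

$$F^0(y)=H\big(y+R_0(y)\big),$$

where $R_0$ is $C^\infty$ and the singular values of $H$ lie in $[1,\kappa]$. Put

$$E(s)=\partial_sR_0(s,0),\qquad v(s)=H^TF^0(s,0)=(v_s,v_w)\in\mathbb R^a\times\mathbb R^b.$$

We say that $F^0$ is *$\delta$-blind on $K$* if the following conditions hold.

- **(B1)** $R_0'(0)=0$, $\sup_{K\times\mathbb R^b}\|R_0'\|<\delta$, and $\partial_wR_0=0$ when $\|w\|$ is large.
- **(B2)** $v_w(0)=0$, and on $K$

$$\|E^Tv\|^2+\|v_w\|^2<\delta^2\|v\|^2. \tag{6}$$

Inequality (6) implies that $F^0$ has no zero on $K\times\{0\}$. Apart from its strictness, (6) is necessary for hiding $w$. Indeed, if the merit function does not depend on $w$ near $w=0$, its gradient at $(s,0)$ is $(v_s+E^Tv,0)$, and (3) becomes the non-strict form of (6). The next lemma shows that (6) is also sufficient.

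**Lemma 1.** *Let $F^0$ be $\delta$-blind on $K$, let $\theta\in\{0,1\}$ and let $r>0$. There are $r_0>0$ and a $C^\infty$ map $F^1(y)=H(y+R(y))$ on $K\times\mathbb R^b$ with the following properties. The map $R$ satisfies (B1), it equals $R_0$ when $w=0$ or $\|w\|\ge r$, and*

$$\|F^1(s,w)\|^2=\|F^0(s,0)\|^2+\theta\|w\|^2\qquad(s\in K,\ \|w\|\le r_0). \tag{7}$$

**Proof.** By compactness, (B1) and (6) hold with some $\delta_1<\delta$ in place of $\delta$.

We first choose the derivative with respect to $w$ on the slice $w=0$. This is a norm-preserving matrix completion, of the kind studied by Parrott [13]. The matrix $S(s)=\delta_1^2I-EE^T$ is positive definite, and (6) says that $\|v_w\|^2<v^TSv$. Define

$$D(s)=-\frac{Sv\,v_w^T}{v^TSv}.$$

Then $D$ is smooth, $D(0)=0$ and $D^Tv=-v_w$. By the Cauchy–Schwarz inequality,

$$DD^T\preceq\frac{Svv^TS}{v^TSv}\preceq S.$$

Hence $\|[E\ \ D]\|\le\delta_1$.

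Next we obtain (7) exactly. Let $\Phi(y)=\frac12\|Hy\|^2$ and $G(s)=H^{-1}F^0(s,0)$, so that $\nabla\Phi(G(s))=v(s)$. Consider the following equation for a scalar $\varphi$:

$$\Phi\big(G(s)+(0,w)+D(s)w+\varphi\,v(s)\big)=\Phi(G(s))+\tfrac\theta2\|w\|^2.$$

It holds at $w=0$, $\varphi=0$. At that point the left side has derivative $\|v\|^2>0$ in $\varphi$, and gradient $v_w+D^Tv=0$ in $w$. The implicit function theorem and compactness give a smooth solution $\varphi(s,w)$ near $K\times\{0\}$, which vanishes on $w=0$ together with its gradient. Put

$$R_1(s,w)=R_0(s,0)+D(s)w+\varphi(s,w)v(s).$$

The map $H(y+R_1(y))$ satisfies the identity in (7), and $R_1'(s,0)=[E\ \ D]$. In particular $R_1'(0)=0$.

It remains to join $R_1$ to $R_0$. Fix $\delta_2\in(\delta_1,\delta)$. There are $r_1\in(0,r]$ and $C_1$ such that

$$\|R_1'\|\le\delta_2,\qquad\|R_1-R_0\|\le C_1\|w\|\qquad(s\in K,\ \|w\|\le r_1).$$

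Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$, with $|\zeta'|\le2$. For $\ell>0$ set

$$\chi(w)=\zeta\big(\ell^{-1}\ln(\|w\|/r_1)\big),\qquad\chi(0)=1.$$

Then $\|w\|\,\|\nabla\chi(w)\|\le2/\ell$. Define $R=R_0+\chi\,(R_1-R_0)$. Its derivative is a convex combination of $R_0'$ and $R_1'$, plus a term of norm at most $2C_1/\ell$. For large $\ell$ we get $\sup\|R'\|<\delta$. The other assertions hold with $r_0=r_1e^{-2\ell}$. □

We now place the variables $w$ in a random subspace. The corners of the box are far from the origin, so the layer on which (7) holds must widen with the distance. We use a rescaling related to the soft projection of [3].

**Theorem 2.** *Let $F^0$ be $\delta$-blind on $K$. There are positive constants $L,\epsilon_0,c,n_0$ such that, for all $n\ge n_0$ and $a+b\le m\le n$, there is an $(\epsilon_0,c)$-hard family with $\Omega=K\times[-1,1]^{n-a}$ and $x_0=0$. Its members satisfy (A1), (A2) and $\|J_0^+F(0)\|=\|R_0(0)\|$.*

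*If $F^0$ has a zero $y^*=(s^*,w^*)$ with $\|y^*\|<1$ and $s^*$ interior to $K$, the family can be chosen so that every member has a zero of norm less than 1 in the interior of $\Omega$.*

**Proof.** *Construction.* Let $p=\lfloor(n-a)/2\rfloor$ and $p'=n-a-p$, with $n$ so large that $p>b$. Write $x=(s,z,z')$, where $z\in\mathbb R^p$ and $z'\in\mathbb R^{p'}$. If $m-a-b\le p'$, put $\theta=0$ and $k=m-a-b$. Otherwise put $\theta=1$ and $k=m-a-p$. In both cases $0\le k\le p'$.

Apply Lemma 1 with this $\theta$. Take $r=\|w^*\|$ if a zero is given (it has $w^*\ne0$), and $r=1$ otherwise. Only two maps $F^1$ arise, so the constants below do not depend on $m$ or $n$.

Let $[V\ V_\perp]$ be an orthogonal $p\times p$ matrix, where $V$ has $b$ columns. For a small $\eta>0$ put

$$y=(s,V^Tz),\qquad t=\sqrt{1+\eta^2\|z\|^2},$$

and define

$$F_V(x)=\big(t\,F^1(y/t),\ V_\perp^Tz,\ z_1',\dots,z_k'\big). \tag{8}$$

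The block $V_\perp^Tz$ is omitted when $\theta=0$. The map has $m$ components, and it is well defined because $s/t\in K$.

*Verification of the hypotheses.* The first block of (8) is $H(y+tR(y/t))$. At the origin $\nabla t=0$ and $R'=0$. In the orthonormal coordinates $(y,V_\perp^Tz,z')$, the matrix $J_0$ is therefore the direct sum of $H$ and a coordinate projection. This gives the bounds on the singular values and the value of $\|J_0^+F_V(0)\|$.

Write $\bar y=y/t$. The derivatives of $tR(y/t)$ in $y$ and in $t$ are $R'(\bar y)$ and $R(\bar y)-R'(\bar y)\bar y$. Its second derivative along $(\dot y,\dot t)$ is

$$t^{-1}R''(\bar y)[\dot y-\dot t\bar y,\ \dot y-\dot t\bar y].$$

All of these are bounded, because $K$ is compact and $\partial_wR=0$ for large $\|w\|$. Also $\|\nabla t\|\le\eta$ and $\|\nabla^2t\|\le\eta^2$. Hence $J$ has a Lipschitz constant $L$ independent of $m,n,V$, and for a constant $C_2$,

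$$\|J_0^+(J(x)-J_0)\|\le\sup\|R'\|+C_2\eta.$$

We fix $\eta$ so small that this is at most $\delta$.

If $y^*$ is given, then $F^1(y^*)=0$. So $t^*(s^*,Vw^*,0)$ is a zero of $F_V$, where $t^*=(1-\eta^2\|w^*\|^2)^{-1/2}$. For small $\eta$ it has the required properties.

*Hardness.* Consider the relatively open set $\Omega_V=\{x\in\Omega:\|V^Tz\|<r_0t\}$. By (7), on this set

$$\|F_V(x)\|^2=t^2\|F^0(s/t,0)\|^2+\theta\|z\|^2+\sum_{i\le k}(z_i')^2=:2\bar f(x).$$

The function $\bar f$ is defined on all of $\Omega$ and does not depend on $V$. Moreover, on $\Omega_V$,

$$\|F_V\|>\epsilon_0:=\tfrac12\min\Big\{1,\ \min_{s\in K}\|F^0(s,0)\|\Big\}>0.$$

Draw $[V\ V_\perp]$ uniformly at random. A uniform unit vector $e\in\mathbb R^p$ satisfies $\Pr(|e^Tz|>\alpha\|z\|)\le2\exp(-p\alpha^2/2)$ [2, Lemma 2.2]. Apply this to the $b$ columns of $V$ and use $t>\eta\|z\|$. For each fixed $x\in\Omega$ we get

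$$\Pr(x\notin\Omega_V)\le2b\exp\Big(-\frac{p\,r_0^2\eta^2}{2b}\Big)\le e^{-cn},$$

for a suitable $c>0$ and all $n\ge n_0$.

Fix the random choices of a merit method and run it on $\bar f$. Its first $T$ points do not depend on $V$. With probability at least $1-Te^{-cn}$ they all lie in $\Omega_V$. In that case, by induction, the run on $F_V$ receives the same answers and visits the same points, none of which has $\|F_V\|\le\epsilon_0$. Averaging over the random choices of the method gives a $V$ with success probability at most $Te^{-cn}$. □

## 4. Sharpness of the thresholds

By Theorem 2, it remains to find blind systems in a fixed dimension.

### 4.1. Initial points away from the bounds

For class $\mathcal A$ we use a chain of equations with rapidly decreasing weights. Each equation can spend the allowance $\delta$ in two ways. While the previous variable is away from its target, the allowance is used to move the target of the current variable outwards. Once the previous variable has arrived, the current equation may dominate the merit function, and the allowance is used to hide its dependence on $w$. The weights keep the two uses from competing.

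**Theorem 3.** *Let $\delta,h>0$ satisfy $\delta+h<1$ and $(\delta+h)^2+\delta^2>1$. There are positive constants $\kappa,L,\epsilon_0,c,m_0,n_0$, depending only on $\delta$ and $h$, with the following property. For all $n\ge n_0$ and $m_0\le m\le n$, the class $\mathcal A(\delta,h,\kappa,L)$ contains an $(\epsilon_0,c)$-hard family with $\Omega=[-1,1]^n$ and $x_0=0$.*

*If $\delta>1/\sqrt2$, one can take $m_0\le C_\delta\ln(1/h)$ and $\kappa\le h^{-C_\delta}$, where $C_\delta$ depends only on $\delta$.*

**Proof.** *(a) Parameters.* The hypothesis says that $\sqrt{1-\delta^2}-\delta<h$. We can therefore choose $\lambda,\sigma,\gamma,\tau\in(0,1)$, close to $\delta,\delta,\sqrt{1-\delta^2},0$ respectively, such that

$$\sigma<\delta,\qquad\lambda<(1-2\tau)\sigma,\qquad\gamma^2+\sigma^2>1,\qquad\gamma-\lambda<(1-\tau)h. \tag{9}$$

Put $\alpha=(\delta-\sigma)/4$. For an integer $N\ge2$ let $h_N=h/\sqrt N$, and define the targets $\mathbf c=(c_1,\dots,c_N)$ by

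$$c_1=h_N/2,\qquad\gamma c_j=\lambda c_{j-1}+h_N.$$

Then $c_j\ge h_N/2$ and $c_j\le3c_{j-1}/\gamma$. The sequence $c_j/h_N$ does not depend on $N$. It tends to $1/(\gamma-\lambda)$ if $\gamma>\lambda$, and to infinity otherwise. Its root mean square $\|\mathbf c\|/h$ has the same limit. By (9) we can fix $N$ with $(1-\tau)\|\mathbf c\|\ge1$.

Choose a smooth function $\phi$ with $0\le\phi'\le\sigma$, equal to 0 on $(-\infty,\tau]$ and to $\lambda$ on $[1-\tau,\infty)$. This is possible by (9). Choose also a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(1)=1$, $|\psi'|\le\alpha$ and support in some interval $[-C_3,C_3]$.

*(b) The chain.* Define $g:\mathbb R^N\to\mathbb R^N$ by

$$g_1(\xi)=2\xi_1-h_N,\qquad g_j(\xi)=\gamma\xi_j-c_{j-1}\,\phi\Big(\frac{\xi_{j-1}}{c_{j-1}}\Big)\psi\Big(\frac{\xi_j}{c_j}\Big)-h_N\quad(j\ge2).$$

We have $\|g(0)\|=h$ and $g'(0)=\Gamma:=\operatorname{diag}(2,\gamma,\dots,\gamma)$. The matrix $g'-\Gamma$ is lower bidiagonal. Its subdiagonal entries are bounded by $\sigma$ in absolute value, and its diagonal entries by $\alpha\lambda c_{j-1}/c_j\le\alpha\gamma$. Thus $\|g'-\Gamma\|\le\sigma+\alpha$.

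Let $K=[-1,1]^N$, and let $U$ be an orthogonal matrix with first column $\mathbf c/\|\mathbf c\|$. Fix $s\in K$ and put $\xi=Us$. Call an index $j$ *settled* if $|\xi_j-c_j|<\tau c_j$. If all indices were settled, we would have

$$s_1=\xi^T\mathbf c/\|\mathbf c\|>(1-\tau)\|\mathbf c\|\ge1,$$

which is impossible. Let $i$ be the first unsettled index. As a function of $\xi_i$, the component $g_i$ vanishes at $c_i$ and has slope at least $\gamma/2$. Therefore

$$|g_i(\xi)|\ge\frac{\gamma\tau c_i}{2}\ge\frac{\gamma\tau h}{4\sqrt N}. \tag{10}$$

*(c) The weights.* For $Q\ge2$ let $A$ be diagonal with $A_{jj}=Q^{(N-j)/2}$, and put $q(s)=A^2g(Us)$.

Suppose that row $j$ of $g'(\xi)$ has a nonzero subdiagonal entry. Then $j-1$ is unsettled, so $j>i$. Also $|\xi_j|\le C_3c_j$, so $|g_j(\xi)|\le\gamma(C_3+1)c_j$. By (10),

$$|q_j|\le\frac{2(C_3+1)}{\tau}\Big(\frac{3}{\gamma Q}\Big)^{j-i}|q_i|.$$

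Choose $Q$, independently of $N$, so large that the coefficients on the right sum to at most $\alpha$ over $j>i$, and that $\gamma^2+\sigma^2-1/Q\ge1$. Adding the contribution of the diagonal, we obtain

$$\|(g'(Us)-\Gamma)^Tq(s)\|\le2\alpha\|q(s)\|\qquad(s\in K). \tag{11}$$

*(d) The square system.* Let $P$ be the orthogonal projector onto $q(0)^\perp$, and set $B=[\Gamma U\ \ \sigma P]$. The vector $q(0)$ is parallel to $(1,Q^{-1},Q^{-2},\dots)$, so the sine of its angle with the first coordinate axis is at most $1/Q$. Hence $\|P-\operatorname{diag}(0,1,\dots,1)\|\le1/Q$, and

$$I\preceq BB^T=\Gamma^2+\sigma^2P\preceq5I.$$

Let $C$ be an $N\times2N$ matrix whose rows are an orthonormal basis of $\ker B$. For $y=(s,w)\in\mathbb R^N\times\mathbb R^N$ define

$$F^0(y)=\begin{pmatrix}\Lambda A\,(g(Us)+\sigma Pw)\\ Cy\end{pmatrix},\qquad H=\begin{pmatrix}\Lambda AB\\ C\end{pmatrix},\qquad\Lambda=\sqrt{\frac{4N}{\alpha\gamma\tau h}}.$$

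The singular values of $H$ lie in $[1,\kappa]$ with $\kappa=3\Lambda Q^{N/2}$. Since $BB^+=I$ and $CB^+=0$, we have $F^0=H(y+R_0(y))$ with

$$R_0(y)=B^+\big(g(Us)-\Gamma Us\big).$$

As $\|B^+\|\le1$, condition (B1) holds and $\|R_0(0)\|\le h$.

To check (B2), note that for $y=(s,0)$,

$$v=\Lambda^2B^Tq+C^TCy.$$

The two terms are orthogonal, so $\|v\|\ge\Lambda^2\|q\|$. By (11),

$$\|E^Tv\|=\Lambda^2\|(g'-\Gamma)^Tq\|\le2\alpha\|v\|.$$

By (10) and the choice of $\Lambda$, we have $\|s\|\le\sqrt N\le\alpha\Lambda^2\|q\|$. Consequently

$$\|v_w\|\le\sigma\Lambda^2\|Pq\|+\|s\|\le(\sigma+\alpha)\|v\|.$$

Since $\sigma+3\alpha<\delta$, inequality (6) follows. Finally $v_w(0)=\sigma\Lambda^2Pq(0)=0$. So $F^0$ is $\delta$-blind on $K$, and Theorem 2 proves the first assertion with $m_0=2N$.

*(e) The case $\delta>1/\sqrt2$.* Now $\sqrt{1-\delta^2}<\delta$, so (9) can be met with $\gamma<\lambda$ by parameters that depend only on $\delta$. Then $Q$ also depends only on $\delta$. Since $c_N\ge(\lambda/\gamma)^{N-1}h/(2\sqrt N)$, we can take $N=O(\ln(1/h))$. This makes $\kappa=3\Lambda Q^{N/2}$ polynomial in $1/h$. □

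By Remark 1, $\kappa$ must be at least of order $1/h$ in Theorem 3, so a power of $1/h$ cannot be avoided.

**Remark 2.** Another smooth norm does not help. For $m=2N$, the first assertion of Theorem 3 also holds with $f=\frac12|F|^2$, where $|\cdot|$ is any norm on $\mathbb R^{2N}$ that is $C^\infty$ away from the origin. The constants then depend on the norm.

In this case no equations are appended in (8), and Section 3 uses only the smoothness and homogeneity of $\Phi(y)=\frac12|Hy|^2$, with $v=\nabla\Phi(G(s))$. Let $(\pi,\pi')$ be the gradient of $\frac12|\cdot|^2$ at $F^0(s,0)$, and redefine $q=A\pi/\Lambda$. Then $v=\Lambda^2B^Tq+C^T\pi'$, and $q(0)$ does not depend on $P$ or $C$.

Take $\Lambda=\sqrt Q$ and let $Q\to\infty$ with $N$ fixed. By (10), the components of $F^0(s,0)$ after the $i$th are $O(Q^{-1/2})\|F^0\|$, uniformly on $K$. The gradient has norm $O(\|F^0\|)$, and its inner product with $F^0$ is $|F^0|^2$. Its first $i$ entries must therefore carry a fixed fraction of its norm. It follows that $\pi'/\Lambda^2$ and all $q_j$ with $j>i$ are $O(Q^{-1/2})\|q\|$. At $s=0$ we have $i=1$. For large $Q$ these facts give (11), $BB^T\succeq I$ and the bound on $v_w$, as the proof requires.

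### 4.2. Solutions close to the bounds

For class $\mathcal B$, a blind system in three variables is enough.

**Theorem 4.** *Let $\kappa\ge1$ and $0<\delta<1$ satisfy $\delta^2(1+\kappa^2)>1$. There are positive constants $L,\epsilon_0,c,n_0$, depending only on $\delta$ and $\kappa$, such that for every $n\ge n_0$ the class $\mathcal B(\delta,\kappa,L)$ contains an $(\epsilon_0,c)$-hard family. The solution of each member is interior to the box.*

**Proof.** Let $\beta=\arctan(1/\kappa)$ and choose $\sigma$ with $\sin\beta<\sigma<\delta$. The points

$$p_-=(0,0,1),\qquad p_+=(\sin\beta\cos\beta,\ 0,\ \cos^2\beta)$$

are at distance $\sin\beta$. Hence there is a smooth curve $\phi:\mathbb R\to\mathbb R^3$ with $\|\phi'\|\le\sigma$, equal to $p_-$ on $(-\infty,-1]$ and to $p_+$ on $[0,\infty)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,\frac18]$ and to 1 on $[\frac14,\infty)$.

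For a small $\rho>0$ and $y=(s_1,s_2,w)$, set

$$K=[-\rho^2,1]\times[-1,1],\qquad H=\operatorname{diag}(\kappa,1,1),\qquad R_0(y)=-(0,\tfrac12,0)+\rho\,\psi(s_2)\,\phi(w/\rho).$$

Then $\|R_0'\|\le\sigma+O(\rho)$, so (B1) holds for small $\rho$. Moreover $\|E\|=O(\rho)$, and

$$v(s)=\Big(\kappa^2\big(s_1+\rho\,\psi(s_2)\sin\beta\cos\beta\big),\ \ s_2-\tfrac12,\ \ \rho\,\psi(s_2)\cos^2\beta\Big).$$

In particular $v_w(0)=0$. To verify (6) we distinguish two cases.

(a) If $s_2\le\frac14$, then $\|v\|\ge\frac14$, so $|v_w|\le4\rho\|v\|$.

(b) If $s_2\ge\frac14$, then $\psi(s_2)=1$. Since $s_1\ge-\rho^2$,

$$v_1/v_w\ge\kappa^2\tan\beta-O(\rho)=\kappa-O(\rho).$$

Hence $|v_w|\le(\sin\beta+O(\rho))\|v\|$.

In both cases (6) holds for small $\rho$, so $F^0$ is $\delta$-blind on $K$. It has the zero $y^*=(0,\frac12,-\rho)$, with $\|y^*\|<1$ and $s^*$ interior to $K$. Theorem 2 with $m=n$ completes the proof. □

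The case $\kappa=1$ shows that for $\delta>1/\sqrt2$ the gap occurs even when the initial Jacobian is orthogonal. At the other extreme, every $\delta>0$ produces the gap once $\kappa\ge1/\delta$.

For fixed accuracy, the exponential order in Theorems 3 and 4 is exact. The set $X$ contains a solution and has an $\epsilon/(2\kappa)$-net of at most $(1+4\kappa/\epsilon)^n$ points. Evaluating $f$ on this net solves the problem.

## 5. Conclusions

The advantage of residual methods observed in [6] can be inherent. Under hypotheses for which one finite-difference Jacobian suffices, replacing $F$ by $\|F\|^2$ can raise the worst-case cost from linear to exponential in $n$, even when all derivatives of the merit function are supplied. We located the transition at $(\delta+h)^2+\delta^2=1$ in class $\mathcal A$ and at $\delta^2(1+\kappa^2)=1$ in class $\mathcal B$. Below these curves a projected finite-difference gradient method is enough. Above them, with the remaining constants large enough, no merit method is efficient. A general-purpose restoration phase should therefore keep the individual constraint values.

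The lower bounds are asymptotic in $n$. We have not estimated $c$ and $L$, which may be very unfavorable near the thresholds, and we have not treated the critical curves themselves. It also remains open to find the threshold in class $\mathcal A$ for a prescribed condition number or a prescribed Lipschitz constant.
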